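# Metric inequalities with bounded coefficients for undirected planar multicommodity network design

Claude

*Autonomous unpublished manuscript*

**Abstract** Metric inequalities characterize the capacities that can carry a multicommodity demand, but their coefficients may be large. Cutset inequalities are simple, but they lose a constant factor even in planar networks. We show that, in undirected planar networks, small coefficients give any prescribed accuracy. If a capacity vector satisfies all metric inequalities with integer coefficients up to $O(\varepsilon^{-4}\log(2/\varepsilon))$, then it carries a fraction $1-\varepsilon$ of the total demand, whatever the numbers of nodes and commodities. For product demands, coefficients polynomial in $1/\varepsilon$ ensure that the whole demand fits once capacities are multiplied by $1+\varepsilon$. These inequalities are the strengthened cutset inequalities of Costa, Cordeau and Gendron, taken in a subdivision of the network. The proofs rest on a rounding theorem for planar distances. Examples show that the results fail in general undirected networks, and that the first fails in directed planar networks.

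**Keywords** Multicommodity network design · Metric inequalities · Cutset inequalities · Planar networks · Flow-cut gap

## 1 Introduction

Many algorithms for capacitated network design keep only the capacity variables and enforce the routing requirements through valid inequalities [1, 2, 4]. They must choose between simple inequalities, which may accept infeasible designs, and a complete family, which has little combinatorial structure.

Let $G=(N,E,K)$ be a connected undirected network. Commodity $k\in K$ has origin $O(k)$, destination $D(k)$ and demand $d_k\ge0$. A capacity vector $\omega\in\mathbb R_+^E$ is *feasible* if all demands can be routed fractionally with total flow at most $\omega_e$ on each edge $e$. For lengths $\alpha\in\mathbb R_+^E$, let $\operatorname{dist}_\alpha$ be the shortest path distance and let $\pi_k(\alpha)=\operatorname{dist}_\alpha(O(k),D(k))$. We consider four classes of inequalities.

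- *Metric inequalities.* The vector $\omega$ is feasible if and only if [9, 16]
$$\omega\cdot\alpha\ \ge\ \sum_{k\in K}d_k\,\pi_k(\alpha),\qquad\forall\alpha\ge0. \tag{1}$$
- *Cutset inequalities.* For $S\subset N$, the capacity of the cutset $(S,\overline S)$ must be at least the demand of the commodities that $S$ separates.
- *Strengthened cutset inequalities.* Costa, Cordeau and Gendron [5] observed that a cutset inequality can be weaker than (1) with $\alpha$ the incidence vector of the same cutset. The latter counts each demand as many times as it is forced to cross the cutset.
- *Metric inequalities of order $W$.* These are the inequalities (1) with $\alpha\in\{0,1,\dots,W\}^E$. Each is a strengthened cutset inequality of the network in which every edge is replaced by a chain of $2W$ edges (Proposition 2).

The experiments of [5], on directed instances, found that strengthening cutsets helps only in sparse networks. We ask how much of the power of (1) can be recovered by counting a bounded number of crossings.

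For planar networks, exact results restrict the position of the terminals. Cutset inequalities suffice when all terminals lie on one face [15]. Adding the metrics of $K_{2,3}$ suffices when each commodity has both ends on one of three given faces [10]. Without such restrictions, the known results lose a constant factor. This is so for product demands [11], for multicuts [19] and, by a recent embedding theorem [17], for arbitrary demands. For cutsets the loss is unavoidable. Take $K_{2,3}$ with unit capacities and a unit demand between any two nonadjacent nodes: all cutset inequalities hold, but at most $3/4$ of the demand can be routed. In series-parallel networks the flow-cut gap approaches 2 [12].

For directed networks, a strengthened cut condition is exact in the series-parallel case [14]. Debgupta, Skutella and Warode [6] study a hierarchy of cut conditions whose fourth level is our order one, and they also consider bounded coefficients. To our knowledge, it was not known that an order independent of the size of the instance gives arbitrary accuracy in planar networks.

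We prove the following results, where $0<\varepsilon\le1$.

1. The edge lengths of an undirected planar graph can be randomly rounded to integers so that each expected length grows by a factor of at most $1+\varepsilon$, while no distance ever drops by more than $O(\varepsilon^{-3}\log(2/\varepsilon))$ (Theorem 1).
2. In an undirected planar network with arbitrary demands, the inequalities of order $O(\varepsilon^{-4}\log(2/\varepsilon))$ guarantee that a fraction $1-\varepsilon$ of the total demand can be routed (Theorem 2).
3. In an undirected planar network, the inequalities of order $W$ guarantee that $(1+\varepsilon)\omega$ is feasible, with $W=O(\varepsilon^{-6}\log(2/\varepsilon))$ for product demands and $W=(2|K|/\varepsilon)^{O(1/\varepsilon)}$ in general (Theorem 2). The last bound cannot be made independent of $|K|$ (Example 1).
4. With larger bounds, these results extend to networks that have bounded genus after the deletion of a bounded number of nodes (Proposition 1).
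5. No fixed order guarantees a positive fraction of the demand in general undirected networks. None guarantees more than one half in directed planar networks with two commodities (Examples 2 and 3).

Section 2 proves the rounding theorem and Sect. 3 applies it to metric and cutset inequalities. Section 4 contains the examples, and Sect. 5 concludes.

## 2 Rounding planar distances

We first round the lengths inside a region whose boundary lies on one face, and then combine such regions.

### 2.1 Regions bounded by one face

The first lemma adapts the quasi-uniform sampling of Varadarajan [20], extended to multi-cover problems by Bansal and Pruhs [3]. We need a version in which the expected weights grow by a factor close to one.

**Lemma 1** *For each integer $L\ge2$ there is an integer $\theta=O(\sqrt{L\log L})$ with the following property. Let $X$ be a finite family of integer intervals $[l_p,r_p]$ with weights $\mu_p\ge0$. For integers $x<y$, let $R(x,y)$ consist of the intervals that contain exactly one of $x$ and $y$. Then there is a random $z\in\mathbb Z_+^X$ such that $\mathbb E z_p\le(1+4/L)\mu_p$ for all $p$ and, with probability one,*
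$$z(R(x,y))\ge\min\{\mu(R(x,y)),L\}-\theta,\qquad\forall x<y.$$

*Proof* Choose $m\geq 1$ with $2^m\ge|X|$, and replace each interval $p$ by $\lfloor2^m\mu_p\rfloor$ copies of mass $2^{-m}$, called *tokens*. The total mass lost is at most 1. We perform stages $j=m,\dots,1$. Stage $j$ starts with tokens of mass $2^{-j}$, keeps some of them, and doubles their mass. At the end, $z_p$ is the number of remaining copies of $p$.

Consider stage $j$. Put $M=2^jL$ and $\sigma_j=\sqrt{2M\ln M}$. Let $<_l$ and $<_r$ order the tokens by left and right endpoint, with ties broken arbitrarily. A *window* of a token $p$ is a set of at most $M$ tokens that contains $p$ and is either

- consecutive for $<_l$ among the tokens $q\ge_r p$, or
- consecutive for $<_r$ among the tokens $q\le_l p$.

Each token has at most $2M^2$ windows. Flip an independent fair coin for every token, and call a set $Q$ *deficient* if it has fewer than $|Q|/2-\sigma_j$ heads. Keep a token if its coin shows heads or if one of its windows is deficient.

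By Hoeffding's inequality, a window is deficient with probability at most $M^{-4}$. A token is therefore kept with probability at most $1/2+1/M$. Over all stages, expected masses grow by a factor of at most $\prod_j(1+2^{1-j}/L)\le e^{2/L}\le1+4/L$.

The set $R(x,y)$ is the disjoint union of
$$R'=\{p: x<l_p\le y\le r_p\}\quad\text{and}\quad R''=\{p: l_p\le x\le r_p<y\}.$$
At stage $j$, let $s$ be the smaller of $M$ and the number of tokens in $R'$. Let $p_1<_r\dots<_rp_s$ be the last $s$ tokens of $R'$. The set $Q_i=\{p_i,\dots,p_s\}$ consists of all tokens $q\ge_rp_i$ with $x<l_q\le y$, so it is a window of $p_i$.

Let $i$ be the first index for which $Q_i$ is not deficient, where $Q_{s+1}=\emptyset$. Then $p_1,\dots,p_{i-1}$ are kept, so $R'$ keeps at least $i-1+|Q_i|/2-\sigma_j\ge s/2-\sigma_j$ tokens. Thus the minimum of $L$ and the mass of $R'$ decreases by at most $2^{1-j}\sigma_j$. The same holds for $R''$, using windows of the second kind. Since $\min\{a,L\}+\min\{b,L\}\ge\min\{a+b,L\}$ for $a,b\ge0$, we can take
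$$\theta=\Big\lceil1+2\sum_{j\ge1}2^{1-j}\sigma_j\Big\rceil=O(\sqrt{L\log L}).\qquad\square$$

For $U\subset N$, let $\partial U$ be the set of nodes of $U$ that have a neighbor outside $U$.

**Lemma 2** *Let $G$ be connected and planar, and let $G[U]$ and $G-U$ be nonempty and connected. Let $\alpha'\ge0$ be lengths on $G[U]$, and let $\operatorname{dist}'$ be the resulting distance in $G[U]$. There are random integer lengths $\gamma\ge0$ on $G[U]$ such that $\mathbb E\gamma_e\le(1+4/L)\alpha'_e$ and, with probability one, every path in $G[U]$ between nodes $a,b\in\partial U$ has $\gamma$-length at least $\min\{\operatorname{dist}'(a,b),L\}-\theta$.*

*Proof* Contract $G-U$ to one node and delete the loops. Split this node into leaves $b_1,\dots,b_q$, one for each incident edge, numbered in cyclic order. Give the leaf edges length zero. The resulting plane graph $H$ is connected and has $b_1,\dots,b_q$ on one face, in this order.

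There are weights $\mu_S\ge0$ on the cutsets of $H$ such that
$$\sum_{S:\,e\in(S,\overline S)}\mu_S\le\alpha'_e\quad\forall e,\qquad\sum_{S\text{ separates }b_x,b_y}\mu_S\ge\operatorname{dist}_H(b_x,b_y)\quad\forall x<y. \tag{2}$$
Otherwise, Farkas' lemma would give capacities on $H$ and demands between the $b_x$ that satisfy all cutset inequalities but violate (1) for $\alpha'$. This contradicts the Okamura–Seymour theorem [15], which states that cutset inequalities suffice when all terminals lie on one face.

Every cutset of $H$ is a disjoint union of cutsets whose two sides are connected. If it separates two nodes, then so does one of these parts, by parity along a path. We may thus assume that every cutset of positive weight has two connected sides.

By planarity, the side of such a cutset that avoids $b_1$ meets $\{b_1,\dots,b_q\}$ in an interval $b_l,\dots,b_r$. If the intersection is empty, we discard the cutset. Apply Lemma 1 to these weighted intervals, and let $\gamma_e$ be the sum of the $z_S$ over the cutsets containing $e$. A path crosses every cutset that separates its ends, and no cutset of positive weight contains an edge at some $b_x$. Both conclusions now follow from (2). □

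### 2.2 Planar networks

We use the decomposition theorem of Klein, Plotkin and Rao [11] in its standard probabilistic form (see also [8]). There is a constant $c_0$ such that, for every planar graph with lengths $\alpha$ and every $L>0$, there is a random partition of $N$ into *clusters* with two properties:

- any two nodes of a cluster are at distance at most $L$ in $G$;
- each edge $e$ joins two different clusters with probability at most $c_0\alpha_e/L$.

Splitting clusters into their components preserves both properties, so we take clusters to be connected.

Lemma 2 does not apply to a cluster directly, because a cluster may surround arbitrarily many other parts of the network. We therefore fill in the surrounded parts, which gives a nested family of regions. We apply Lemma 2 to a well-separated subfamily, and round the remaining edges by their distance from a root.

**Theorem 1** *For $0<\varepsilon\le1$ there is an integer $\Gamma(\varepsilon)=O(\varepsilon^{-3}\log(2/\varepsilon))$ with the following property. For every undirected planar graph and every $\alpha\in\mathbb R_+^E$, there is a random $\beta\in\mathbb Z_+^E$ such that $\mathbb E\beta_e\le(1+\varepsilon)\alpha_e$ for all $e\in E$ and, with probability one,*
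$$\operatorname{dist}_\beta(x,y)\ge\operatorname{dist}_\alpha(x,y)-\Gamma(\varepsilon),\qquad\forall x,y\in N.$$

*Proof* We may assume that $G$ is connected. We may also assume that $\alpha_e\le1$, by subdividing edges and later adding up the rounded lengths of their pieces. Write $\operatorname{dist}$ for $\operatorname{dist}_\alpha$. Fix an integer $L\ge2$ and a number $0<\eta\le1/2$, and put $\Delta=4L/\eta$. Fix a root $o$ and let $f(v)=\operatorname{dist}(o,v)$.

Draw the partition into clusters. For a cluster $C$, let $t_C$ be the minimum of $f$ on $C$, so that $t_C\le f\le t_C+L$ on $C$.

*Regions.* Let $C_0$ be the cluster containing $o$, and put $\widehat C_0=N$. For any other cluster $C$, let $\widehat C$ be the complement of the component of $G-C$ that contains $o$. We call $\widehat C$ the *region* of $C$. It is a connected union of clusters. If $C\ne C_0$, then $G-\widehat C$ is connected and $\partial\widehat C\subseteq C$.

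If a cluster $C'$ lies in $\widehat C\setminus C$, then $\widehat{C'}\subseteq\widehat C\setminus C$. Indeed, $C\cup(N\setminus\widehat C)$ is connected, contains $o$ and avoids $C'$. If neither of $C,C'$ lies in the region of the other, then their regions are disjoint. Indeed, $\widehat C$ is connected, avoids $C'$ and meets the component of $o$ in $G-C'$.

Hence the regions form a rooted tree under inclusion, and $\widehat C\setminus C$ is the disjoint union of the regions of the *children* of $C$. Every path from $o$ to $\widehat C$ meets $C$, so
$$f(v)\ge t_C\quad\text{and}\quad\operatorname{dist}(u,v)\le f(u)+f(v)-2t_C+L,\qquad\forall u,v\in\widehat C. \tag{3}$$

*Active clusters.* Call a cluster $C$ with parent $B$ *active* if $t_C>t_B+\Delta$. Its *zone* $Z_C$ consists of the edges of $G[\widehat C]$ whose two ends satisfy $f\le t_C+3L$. By (3),
$$t_{C'}>t_C+\Delta\qquad\text{if }C'\text{ is active and }\widehat{C'}\subsetneq\widehat C. \tag{4}$$
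Since $\Delta>3L$, the zones are pairwise disjoint.

For each active $C$, apply Lemma 2 to $U=\widehat C$, with $\alpha'=\alpha$ on $Z_C$ and $\alpha'=0$ elsewhere. Call the result $\gamma^C$. It vanishes outside $Z_C$ with probability one.

For $a,b\in C$ we have $\operatorname{dist}'(a,b)\ge\operatorname{dist}(a,b)$. To see this, consider a path from $a$ to $b$ in $G[\widehat C]$. If it stays in $Z_C$, its two lengths agree. Otherwise it reaches a node with $f>t_C+3L-1$ before it first leaves $Z_C$, so its $\alpha'$-length exceeds $2L-1\ge\operatorname{dist}(a,b)$.

*The rounding.* Choose $\xi$ uniformly in $[0,1)$, independently of the partition, and call the points of $\xi+\mathbb Z$ *levels*. For an edge $e=uv$ with $f(u)\le f(v)$, let $\ell_e$ be the number of levels in $(f(u),f(v)]$. Then $\mathbb E\ell_e\le\alpha_e$.

Let $\beta_e$ be $\gamma^C_e$ if $e$ lies in a zone $Z_C$, and $\ell_e$ otherwise. In both cases, add a *toll* of $\theta+1$ if $e$ joins different clusters. Conditioning on the partition gives
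$$\mathbb E\beta_e\le\Big(1+\frac{4+c_0(\theta+1)}{L}\Big)\alpha_e. \tag{5}$$
If $C$ is active, then $\beta\ge\gamma^C$ on $G[\widehat C]$, and nodes of $\partial\widehat C$ are at distance at most $L$. Hence every path $P$ in $G[\widehat C]$ with ends $a,b\in\partial\widehat C$ satisfies
$$\beta(P)\ge\operatorname{dist}(a,b)-\theta. \tag{6}$$

*Claim 1. If a path $Q$ ends at $y$ and contains $w$, then $\beta(Q)\ge(1-\eta)(f(y)-f(w))-13L$.*

Passing to a subpath, we may assume that $Q$ starts at a node $u$ minimizing $f$ on $Q$, and that $w=u$. Put $h=f(y)-f(u)$. Call an active cluster $C$ *exceptional* if $\widehat C$ contains $u$ or $y$, and $Z_C$ contains an edge of $Q$.

An exceptional cluster has $t_C\ge f(u)-3L$. If $u\in\widehat C$, then $t_C\le f(u)$, so by (4) there is at most one such cluster. If $y\in\widehat C$, then $t_C\le f(y)$, so there are at most $1+(h+3L)/\Delta$ such clusters. In total, at most $3+h/\Delta$ clusters are exceptional.

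For each of them, delete the levels in $[t_C,t_C+3L]$, of which there are at most $4L$. Let $\varphi(v)$ be the number of remaining levels in $(0,f(v)]$. Then
$$\varphi(y)-\varphi(u)\ge h-1-4L(3+h/\Delta)\ge(1-\eta)h-13L.$$
It remains to show that $\beta(Q)\ge\varphi(y)-\varphi(u)$.

Among the regions of active clusters that contain neither $u$ nor $y$, take the maximal ones. They are pairwise disjoint. An *excursion* is a maximal subpath of $Q$ inside one of them, possibly a single node.

Let $e=ij$ be an edge of $Q$ that lies in no excursion. If $e$ lies in no zone, then $\ell_e\ge|\varphi(i)-\varphi(j)|$. If $e\in Z_C$, then $\widehat C$ contains $u$ or $y$, so $C$ is exceptional and $\varphi(i)=\varphi(j)$. In either case, $\beta_e$ covers the change of $\varphi$ without using its toll.

By (6), an excursion from $a$ to $b$ has $\beta$-length at least
$$\operatorname{dist}(a,b)-\theta\ge|\varphi(a)-\varphi(b)|-\theta-1.$$
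The edge of $Q$ preceding the excursion joins different clusters and lies in no excursion. Its toll pays for this deficit. Summing along $Q$ proves Claim 1.

*Claim 2. Every path $P$ from $x$ to $y$ satisfies $\beta(P)\ge(1-\eta)\operatorname{dist}(x,y)-2\Delta-32L$.*

Let $\widehat B$ be the smallest region containing $P$. There are two cases.

(a) Some node $w$ of $P$ has $f(w)\le t_B+\Delta+L$. By (3),
$$\operatorname{dist}(x,y)\le(f(x)-f(w))+(f(y)-f(w))+2\Delta+3L.$$
Applying Claim 1 to the two parts of $P$ on either side of $w$ gives the bound.

(b) There is no such node. Then $P$ avoids $B$ and all inactive children of $B$. Split $P$ into maximal subpaths $P_1,\dots,P_s$, each inside the region of one child of $B$. By the choice of $B$, we have $s\ge2$. Each $P_i$ has an end on the boundary of its region, hence in the child itself, so that child is active.

For $1<i<s$, inequality (6) applies to $P_i$. The path $P_1$ lies in a region $\widehat C$ and joins $x$ to a node $a\in C$. By (3), $\operatorname{dist}(x,a)\le f(x)-f(a)+3L$, so Claim 1 gives
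$$\beta(P_1)\ge(1-\eta)\operatorname{dist}(x,a)-16L.$$
The same holds for $P_s$. Each of the $s-1$ connecting edges has $\beta_e\ge\theta+1\ge\theta+\alpha_e$. Adding these bounds and using the triangle inequality proves Claim 2.

Finally, take $\eta=\varepsilon/4$, and choose $L=O(\varepsilon^{-2}\log(2/\varepsilon))$ so that the factor in (5) is at most $1+\varepsilon/4$. Apply the whole construction to $\alpha/(1-\eta)$. Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$, the theorem holds with $\Gamma=\lceil2\Delta+32L\rceil$. □

### 2.3 Nearly planar networks

The standard device of removing neighborhoods of a few shortest paths extends Theorem 1. The extension covers, for example, networks drawn with at most $g$ crossings.

**Proposition 1** *Let $g\ge1$. Theorem 1 holds with $\Gamma=O(g^2\varepsilon^{-5}\log(2/\varepsilon))$ for undirected graphs that have Euler genus at most $g$ after the deletion of at most $g$ nodes.*

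*Proof* Subdivide so that $\alpha_e\le1$, and treat components separately. Let $T_1,\dots,T_q$ be shortest paths from a node $o$, with union $T$. Suppose that every subgraph of $G-T$ has a rounding with factor $1+\varepsilon$ and integer error $\Gamma\ge1$. We construct a rounding of $G$ with factor $1+2\varepsilon$ and error $O(q\Gamma/\varepsilon)$.

Put $R=(\Gamma+1)/\varepsilon$ and choose $r$ uniformly in $[0,R]$. Let $U_i$ be the set of nodes within distance $r$ of $T_i$, and let $U=\bigcup_i U_i$. Use the assumed rounding on $G-U$. On all other edges use $\ell_e$, defined from $f=\operatorname{dist}(o,\cdot)$ as above. Add a toll of $\Gamma+1$ on $(U,\overline U)$. An edge pays this toll with probability at most $\alpha_e/R$, which gives the factor $1+2\varepsilon$.

A path with ends $u,v\in U$ has rounded length at least $|f(u)-f(v)|-1$. Indeed, as in Claim 1, the tolls pay for its excursions into $G-U$. If $u,v\in U_i$, then $\operatorname{dist}(u,v)\le|f(u)-f(v)|+4R$, so the error of such a path is at most $4R+1$.

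Now scan an arbitrary path. On meeting a set $U_i$, cut off the subpath that runs to the last node in $U_i$, and continue after it. This splits the path into at most $q$ subpaths of the kind just treated, at most $q+1$ subpaths of $G-U$, and at most $2q$ edges. The total error is at most $q(4R+1)+(q+1)\Gamma+2q$.

In a connected graph of Euler genus at most $g$, every rooted spanning tree has at most $2g$ root paths whose deletion leaves a planar graph, by the tree-cotree decomposition [7]. Apply the construction to these paths in a shortest path tree. Then apply it once more, to shortest paths leading to the $g$ deleted nodes, and rescale $\varepsilon$. □

## 3 Metric and cutset inequalities

We first relate bounded order to the strengthening of [5]. Let $G^{(q)}$ be obtained from $G$ by replacing each edge $e$ with a chain of $q$ edges of capacity $\omega_e$. This does not affect feasibility.

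**Proposition 2** *Every strengthened cutset inequality of $G^{(W)}$ is a metric inequality of order $W$ of $G$. Conversely, every metric inequality of order $W$ of $G$ is, up to a factor 2, a strengthened cutset inequality of $G^{(2W)}$.*

*Proof* If a cutset contains $\beta_e$ edges of the chain of $e$, its strengthened inequality is (1) for $\beta$. Conversely, given $\beta\in\{0,\dots,W\}^E$, let $S$ consist of $\beta_e$ pairwise nonadjacent inner nodes of each chain of $G^{(2W)}$. Then $(S,\overline S)$ contains $2\beta_e$ edges of that chain. □

The next lemma turns Theorem 1 into a statement about capacities.

**Lemma 3** *Let $G$ be undirected and planar, let $\tau>0$, and suppose that $\omega$ satisfies the metric inequalities of order $W\ge\Gamma(\varepsilon)/\tau$. Then, for all $\alpha\ge0$ and $H>0$,*
$$(1+\varepsilon)\,\omega\cdot\alpha\ \ge\ \sum_{k\in K}d_k\big(\min\{\pi_k(\alpha),H\}-\tau H\big)^+. \tag{7}$$

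*Proof* Let $\beta$ be the rounding of $(W/H)\alpha$, and put $\bar\beta_e=\min\{\beta_e,W\}$. Then $\pi_k(\bar\beta)\ge\min\{\pi_k(\beta),W\}$. Inequality (1) for $\bar\beta$ gives
$$\omega\cdot\beta\ge\sum_kd_k\big(\min\{(W/H)\pi_k(\alpha),W\}-\Gamma(\varepsilon)\big)^+.$$
Take expectations and multiply by $H/W$. □

We speak of *product demands* if there are node weights $w\ge0$ such that every pair $\{i,j\}$ has demand $w_iw_j$, as in the simplest gravity model.

**Theorem 2** *Let $G$ be an undirected planar network, let $0<\varepsilon\le1$, and let $\omega\ge0$ satisfy all metric inequalities of order $W$. There is an absolute constant $c$ for which the following hold.*

(a) *If $W\ge c\,\varepsilon^{-4}\log(2/\varepsilon)$, then $\omega$ carries a flow of total value at least $(1-\varepsilon)\sum_kd_k$ that sends at most $d_k$ units of each commodity $k$.*

(b) *If the demands are product demands and $W\ge c\,\varepsilon^{-6}\log(2/\varepsilon)$, then $(1+\varepsilon)\omega$ is feasible.*

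(c) *If $W\ge(2|K|/\varepsilon)^{c/\varepsilon}$, then $(1+\varepsilon)\omega$ is feasible.*

*Proof* It suffices to prove each statement with an error of $O(\varepsilon)$ for $\varepsilon\le1/20$, and then rescale $\varepsilon$.

(a) By linear programming duality, the largest total value of such a flow is
$$\min_{\alpha\ge0}\Big\{\omega\cdot\alpha+\sum_kd_k(1-\pi_k(\alpha))^+\Big\}.$$
Apply (7) with $H=1$ and $\tau=\varepsilon$. Since $\min\{\pi,1\}+(1-\pi)^+=1$, this minimum is at least $\frac{1-\varepsilon}{1+\varepsilon}\sum_kd_k$.

(b) Let $X,Y$ be independent random nodes with distribution proportional to $w$. After scaling $\omega$ and $d$ together, the right-hand side of (1) is $\mathbb E\operatorname{dist}_\alpha(X,Y)$. Fix $\alpha$ for which this expectation equals 1. Choose a node $o$ such that $f=\operatorname{dist}_\alpha(o,\cdot)$ has $\mathbb Ef(X)\le1$.

Put $H=\varepsilon^{-2}$ and $h=(f-H)^+$. Split $\alpha=\alpha'+\alpha''$, where $\alpha''_{uv}=|h(u)-h(v)|$. The inequalities of order one imply the cutset inequalities. Integrating these over the sets $\{h>s\}$ gives
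$$\omega\cdot\alpha''\ge\mathbb E|h(X)-h(Y)|. \tag{8}$$

Suppose that $f(x)\le1/\varepsilon$. A path from $x$ that stays in $\{f\le H\}$ has the same length for $\alpha$ and $\alpha'$. Any other path from $x$ has $\alpha'$-length at least $H-1/\varepsilon$, since $\min\{f,H\}$ changes by at most $\alpha'_e$ along $e$. Moreover, $0\le\operatorname{dist}_\alpha(x,y)-h(y)\le H+1/\varepsilon$ for every $y$. Therefore
$$\min\{\operatorname{dist}_{\alpha'}(x,y),H\}+|h(x)-h(y)|\ge(1-2\varepsilon)\operatorname{dist}_\alpha(x,y).$$

The pairs with $f(x),f(y)>1/\varepsilon$ contribute at most $2\,\mathbb Ef(X)\Pr[f(Y)>1/\varepsilon]\le2\varepsilon$ to $\mathbb E\operatorname{dist}_\alpha(X,Y)$. Apply (7) to $\alpha'$ with $\tau=\varepsilon^3$, and add (8). This gives
$$(1+\varepsilon)\,\omega\cdot\alpha\ge(1-2\varepsilon)^2-\varepsilon\ge1-5\varepsilon.$$
By (1), the vector $\frac{1+\varepsilon}{1-5\varepsilon}\,\omega$ is feasible.

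(c) Fix $\alpha$, and regard each edge $e$ as a segment of length $\alpha_e$. Let $h$ be the distance of a point to the nearest origin or destination. Put $\rho=4|K|/\varepsilon$ and $J=\lceil1/\varepsilon\rceil$. For a shift $s\in\{0,\dots,J-1\}$ and $j\in\mathbb Z$, define
$$r_j=\rho^{Jj+s},\qquad K_j=\{k:\rho r_j\le\pi_k(\alpha)<r_{j+1}\}.$$
A commodity with $\pi_k(\alpha)>0$ lies in some $K_j$ for all shifts but one. Choose $s$ so that the sets $K_j$ account for at least a fraction $1-\varepsilon$ of $\sum_kd_k\pi_k(\alpha)$. Let $\alpha^j_e$ be the length of the part of $e$ on which $r_j\le h<r_{j+1}$. Then $\sum_j\alpha^j\le\alpha$.

Let $P$ be a path for a commodity $k\in K_j$. If $P$ reaches a point with $h\ge r_{j+1}$, then $\alpha^j(P)\ge2(r_{j+1}-r_j)\ge\pi_k(\alpha)$. Otherwise, scan $P$. On meeting the ball of radius $r_j$ around a terminal, shortcut to the last point of $P$ in that ball, and continue. There are at most $2|K|$ shortcuts, each of length at most $2r_j$, so $\pi_k(\alpha)\le\alpha^j(P)+4|K|r_j$. It follows that $\pi_k(\alpha^j)\ge(1-\varepsilon)\pi_k(\alpha)$.

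Apply (7) to $\alpha^j$ with $H=r_{j+1}$ and $\tau=\rho^{-J}$. Here $\tau H=r_j\le\varepsilon\pi_k(\alpha)$ for $k\in K_j$. Summing over $j$ gives
$$(1+\varepsilon)\,\omega\cdot\alpha\ge(1-2\varepsilon)(1-\varepsilon)\sum_kd_k\pi_k(\alpha),$$
and we conclude by (1). □

Planarity enters this proof only through $\Gamma$. Theorem 2 thus holds for the networks of Proposition 1, with the bounds on $W$ multiplied by $O(g^2\varepsilon^{-2})$.

The theorem applies to any design problem on such a network, whatever its objective and side constraints on $\omega$. If feasibility is relaxed to the inequalities of order $W$, an optimal design of the relaxation costs no more than the true optimum and has the stated routing guarantees.

Theorem 1 also shows that fractional multicuts need only bounded denominators.

**Corollary 1** *In an undirected planar network, let $\pi_k(\alpha)\ge1$ for all $k$, and let $W\ge\Gamma(\varepsilon)/\varepsilon$ be an integer. For every $\omega\ge0$ there is $\alpha^*\in\frac1W\mathbb Z_+^E$ with $\pi_k(\alpha^*)\ge1$ for all $k$ and $\omega\cdot\alpha^*\le(1+\varepsilon)^2\,\omega\cdot\alpha$.*

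*Proof* Round $(W+\Gamma(\varepsilon))\alpha$, take an outcome $\beta$ whose cost is at most its expectation, and put $\alpha^*=\beta/W$. □

## 4 Limits of bounded order

In the following examples, $W$ is fixed and $n$ tends to infinity. Edges of capacity zero represent links that a design has left closed. The first example shows that, for arbitrary demands, the order in Theorem 2(c) must grow with $|K|$. It adapts the differentiation argument of Lee and Raghavendra [12].

*Example 1* Let $E_0$ consist of one edge. Obtain $E_{i+1}$ by replacing each $st\in E_i$ with a *gadget* of three paths $s\,m_a\,t$, $a=1,2,3$. The network contains $E_n$ with capacity 1 and $E_0,\dots,E_{n-1}$ with capacity 0. It is series-parallel. In the gadget of each edge of $E_i$, $i<n$, every pair $m_a,m_b$ has demand $\kappa\,3^{n-1-i}$, where $\kappa=3/(2n+1+W)$.

Each unit of such a demand must use at least $2^{n-i}$ edges of $E_n$. Routing all demands therefore needs total capacity $\kappa n6^n$, whereas $|E_n|=6^n$. The capacities must be multiplied by at least $\kappa n$, which tends to $3/2$.

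Nevertheless, all inequalities of order $W$ hold. Let $\beta\in\{0,\dots,W\}^E$ and $\rho=\operatorname{dist}_\beta$. In a gadget, let $\Sigma$ be the sum of $\rho$ over the six edges, and let $T=\sum_{a<b}\rho(m_a,m_b)$. The triangle inequality gives $3\rho(s,t)\le\Sigma$ and $T\le\Sigma$. If $\rho$ vanishes on one of the six edges, say $sm_1$, then
$$T+\rho(s,t)=\rho(s,m_2)+\rho(s,m_3)+\rho(m_2,m_3)+\rho(m_1,t)\le\Sigma.$$
Otherwise call the gadget *full*. In that case $T+\rho(s,t)\le\Sigma+W$.

Put $A_i=3^{n-i}\sum_{e\in E_i}\rho(e)$, so that $A_0\le\dots\le A_n\le\omega\cdot\beta$. Define $A'_i$ in the same way from the metric $\min\{\rho,1\}$. If $u_i$ edges of $E_i$ have full gadgets, then $A'_{i+1}-A'_i\ge3^{n-i}u_i$. Hence $\sum_i3^{n-i}u_i\le A'_n\le A_n$, and
$$\sum_kd_k\pi_k(\beta)\le\kappa\sum_{i<n}\Big(A_{i+1}-\frac{A_i}3+W3^{n-1-i}u_i\Big)\le\kappa\,\frac{2n+1+W}3\,A_n\le\omega\cdot\beta.$$

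The familiar expander example [13] shows that Theorem 2(a) and (b) fail in general undirected networks.

*Example 2* Take a cubic graph on $n$ nodes with $|(S,\overline S)|\ge c_1|S||\overline S|/n$ for all $S$, where $c_1>0$ is constant. Give its edges capacity 1, and join all other pairs by edges of capacity 0. Give every pair the demand $c_1/(nW)$.

For $\beta$ of order $W$, all distances are at most $W$. Let $S_1,S_2,\dots$ be the classes of nodes at distance zero. Then
$$\sum_kd_k\pi_k(\beta)\le\frac{c_1}{2n}\sum_i|S_i||\overline{S_i}|\le\omega\cdot\beta.$$
However, only $O(n^{3/2})$ pairs are within $\frac12\log_2n$ edges of each other in the cubic graph. At most $O(n/\log n)$ units can thus be routed, out of a total demand of $\Theta(n/W)$.

In a directed network with two commodities, the cutset inequalities guarantee half of the total demand, since the larger commodity can be routed alone. The last example shows that no fixed order does better, even in the plane. It is a variant of the grid of Saks, Samorodnitsky and Zosin [18]. We include it to delimit Theorem 2, and it may overlap with the results on bounded coefficients in [6].

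*Example 3* Take the nodes $\{0,\dots,n\}^2$, together with $O(1),O(2),D(1),D(2)$ and a node $z$. Let $e_1,e_2$ be the unit vectors and $\mathbf 1=e_1+e_2$. Both demands equal $(1-\varepsilon)n$. The arcs are:

- $v\to v+\mathbf 1$, with capacity 1;
- $v\to v-e_k$, $O(k)\to v$ if $v_k=0$, and $v\to D(k)$ if $v_k=n$, with capacity $4Wn$;
- $O(k)\to z$ and $z\to D(k)$, with capacity 0.

This network is planar. Each unit of flow uses at least $n$ of the $n^2$ unit arcs, so at most $n$ units can be routed.

Let $\beta$ have order $W$, and write $\pi_k=\pi_k(\beta)\le2W$. To verify (1), we may assume that $\beta$ vanishes on the arcs of capacity $4Wn$ and that $\pi_1+\pi_2\ge1$. Put $F_k(v)=\min\{\operatorname{dist}_\beta(O(k),v),\pi_k\}$, and extend $F=(F_1,F_2)$ to $\mathbb Z^2$ by projecting onto the square. Then $F$ is nondecreasing in both coordinates. Moreover, $F_k=0$ where $v_k\le0$, and $F_k=\pi_k$ where $v_k\ge n$.

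For $1\le r\le n$, call $u$ *$r$-bad* if $F(u-r\mathbf 1)\ne F(u)\ne F(u+r\mathbf 1)$. For $u=v+re_1$, monotonicity gives
$$[F_1(u)-F_1(v)]+[F_2(v+r\mathbf 1)-F_2(u)]\le\|F(v+r\mathbf 1)-F(v)\|_\infty+4W\cdot1_{\{u\text{ is }r\text{-bad}\}}.$$
Sum this over $v\in\{-r,\dots,n-1\}^2$. The left-hand sides add up to $r(n+r)(\pi_1+\pi_2)$. On the right, split each difference into $r$ unit diagonal steps, so that each step is used at most $r$ times. A step inside the square contributes at most the length $\beta$ of its arc. The other steps start in $2r$ columns and $2r$ rows, each of which contributes at most $4W$. If $b_r$ is the number of $r$-bad points in the sum, we obtain
$$n(\pi_1+\pi_2)\le\omega\cdot\beta+16rW+4Wb_r/r.$$

All the points $u$ lie on $O(n)$ diagonal lines. On each line, $F$ has at most $4W$ finite maximal intervals of constancy. Such an interval $I$ contains $r$-bad points only if $|I|<2r$, so it contributes at most 4 to the sum of $b_r/r$ over the powers of two. Hence some power of two $r\le\sqrt n$ has $b_r/r=O(Wn/\log n)$. For large $n$ this gives $\omega\cdot\beta\ge(1-\varepsilon)n(\pi_1+\pi_2)$.

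All inequalities of order $W$ therefore hold, although at most a fraction $1/(2-2\varepsilon)$ of the demand can be routed.

## 5 Conclusion

In undirected planar networks, counting crossings removes the constant-factor loss of cutset inequalities. An order polynomial in $1/\varepsilon$ certifies all but a fraction $\varepsilon$ of any demand, independently of the size of the instance. This fails in general undirected networks and in directed planar networks.

Two questions remain open. We do not know the best exponent in Theorem 2(a), nor whether Theorem 1 extends to every class of graphs that excludes a fixed minor. Our bounds are worst-case estimates, and we have made no computational experiments. It would be useful to learn which orders are needed on the nearly planar networks met in practice.
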